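# Keeping All Beliefs Current in Probabilistic Networks at Nearly the Cost of One Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

One run of belief propagation finds every marginal of a join tree, but it must be repeated after each observation. Tree-contraction data structures avoid the repetition by multiplying matrices, which raises the cost on binary networks of treewidth $w$ from $2^w$ to $8^w$. We show that neither price is necessary if the evidence is drawn from the network and a small error is allowed. For observations arriving in any fixed, unknown order, we keep all marginals explicitly stored, each with expected Kullback–Leibler error at most $\varepsilon$. The entire sequence costs as much as $O(\log K\log^2 N/\varepsilon)$ propagations in expectation, where the tree has $N$ nodes with at most $K$ values each. No mixing or positivity assumption is made. A second algorithm allows adaptively chosen observations and, with high probability, is accurate at all nodes and times simultaneously. It is slower by a factor of about $K$, which we prove necessary for local message passing.

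## 1. Introduction

A Bayesian network that monitors a large system receives its evidence one reading at a time. It is useful only if its beliefs keep up, so it must support two operations.

1. Update-Node: Record the value of a previously unobserved evidence node.
2. Query-Node: Return the distribution of a given node, conditional on the evidence so far.

Repeating the algorithm of Pearl (1988) after every update makes queries trivial, but $N$ observations then cost $N$ propagations. Delcher, Grove, Kasif, and Pearl (1996) used tree contraction to perform both operations in time logarithmic in $N$. Acar, Ihler, Mettu, and Sümer (2007, 2008) extended this approach to changes in the model.

Contraction has two drawbacks. It replaces matrix–vector products by matrix–matrix products, and Delcher et al. point out that it offers little on join trees with large cliques. It also no longer stores the beliefs, so a user must query each component to learn which ones have become likely to fail.

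In this paper we remove both drawbacks for evidence that is distributed as the network predicts. Let $T$ be the time for one propagation, and let $K$ bound the number of values of a node.

- Suppose the order of observation is arbitrary and unknown, but does not depend on the observed values. Then all beliefs can be kept current, each with expected divergence at most $\varepsilon$, in **total** expected time $O(T\log K\log^2N/\varepsilon)$ (Theorem 4).
- Suppose the observations are chosen adaptively. Then with probability $1-\delta$ all beliefs can be kept within total variation distance $\varepsilon$ at all times, in total expected time $KT\varepsilon^{-2}\,\mathrm{polylog}(NK/\varepsilon\delta)$ (Theorem 9).
- For local message passing, this simultaneous guarantee requires the factor $K$, up to logarithms (Theorem 10).

The table compares the methods for $n$ observations in a network of $n$ binary variables with a join tree of width $w$. Update times omit logarithmic factors and factors polynomial in $w$.

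| Method | Total update time | Query time | Answers |
|---|---|---|---|
| Repeated propagation | $n^2\,2^w$ | $O(1)$ | exact |
| Delcher et al. (1996) | $n\,8^w$ | $O(4^w\log n)$ | exact |
| Theorem 9 | $n\,4^w/\varepsilon^2$ | $O(1)$ | approximate, adaptive order |
| Theorem 4 | $n\,2^w/\varepsilon$ | $O(1)$ | approximate, fixed order |

Fast matrix multiplication improves the second row, but even the best conceivable exponent would only bring it to $n\,4^w$. The last row is essentially the cost of processing the final evidence once. Unlike the exact methods, ours have amortized bounds and do not retract evidence. Section 2.1 shows that no algorithm which stores all beliefs can handle retractions, or arbitrary values, in sublinear time per update.

Propagating only significant changes is an old idea (Draper & Hanks, 1994; Elidan, McGraw, & Koller, 2006; Nath & Domingos, 2010). To our knowledge, it has not yielded near-linear total time with bounded error on arbitrary trees. The exact method of Papachristoudis and Fisher (2015) is fast when successive operations are close together in the tree. Feng, He, Sun, and Yin (2021) treat general graphs under a weak-dependence condition. The closest conceptual predecessor is the work of Sharan, Kakade, Liang, and Valiant (2018). They use the bound $\log K$ on the entropy of a hidden state, in place of mixing, to predict a sequence well on average from a short window. Aaronson (2005) uses the martingale property of beliefs to limit communication between Bayesian agents. We use such bounds as a budget for computation. The difficulty is to discover cheaply when the budget is being spent.

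Section 2 describes the data structure, and Sections 3 and 4 give the two algorithms. Section 5 proves the lower bound. Section 6 treats join trees and polytrees, and Section 7 gives an application.

## 2. Causal Trees

A causal tree is a rooted tree on a set $V$ of $N\ge2$ nodes. Node $v$ carries a variable $X_v$ with at most $K$ values, where $K\ge2$. The root has a prior, and each edge $e$ has a matrix $M_e$ of conditional probabilities. The joint distribution is the product of these tables. For $U\subseteq V$ we write $X_U=(X_v)_{v\in U}$.

Let $c_e$ bound the time to multiply $M_e$ or its transpose by a vector, and also the domain sizes at the two ends of $e$. Put $T=\sum_e c_e$. For dense matrices $T=O(NK^2)$, but $T$ can be much smaller. For a connected set $C$, let $T_C$ be the sum over the edges inside $C$. Real arithmetic, elementary functions and uniform random numbers have unit cost.

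By copying nodes, we may assume that each node has at most two children. The evidence nodes are binary leaves, called *sensors*. To observe a variable with $k$ values, we attach $\lceil\log_2k\rceil$ sensors that hold its bits. One sample $X$ is drawn from the network, and at step $t$ we learn the value $Y_t$ of a new sensor $y_t$. Put
$$S_t=\{y_1,\dots,y_t\},\qquad Bel_t(v)=\Pr(X_v\mid X_{S_t}).$$
Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms.

In Pearl's algorithm, the message from $u$ to a neighbor $w$ is a vector indexed by the values of $w$. To form it, we take the componentwise product of the other messages into $u$ and any prior or evidence at $u$, and apply the edge matrix or its transpose. The belief at a node is the normalized product of its incoming messages and its own prior or evidence.

The same computation works on any connected set $C$, with arbitrary real weight vectors at its nodes. In time $O(T_C)$ it gives all one-node marginals of the product of the weights and the matrices inside $C$. If the weights are nonnegative, it can also draw a sample. We call such a computation a *pass* over $C$. We precompute the prior marginal of every node. Conditioning one node of $C$ on other nodes of $C$ then requires only a pass over $C$.

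### 2.1 A Simple Lazy Approach

It is natural to pass a message only if it has changed by more than some threshold. To see why this fails, consider a chain of copies of one fair bit, with one sensor at each node. Let each sensor be correct with probability $1/2+1/\sqrt N$. One observation changes a message by $O(1/\sqrt N)$, so under a constant threshold nothing is ever sent. Yet the observations together determine the bit with constant advantage. Propagating all of them takes quadratic time.

Each observation here carries only $O(1/N)$ *information* about the bit. We can therefore afford to propagate with probability proportional to information. We shall do this at every scale of the tree. Randomized triggers play a similar role in distributed counting (Huang, Yi, & Zhang, 2012), where the size of each increment is given. Here it is a conditional mutual information, which we cannot afford to compute.

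The same chain explains our assumptions. Let the sensors be correct with probability $0.9$. The atypical values $1,0,0,1,1,0,0,\dots$ move every belief on the chain by $0.4$ at every step. So does repeatedly observing and retracting one sensor. In both cases, merely writing the beliefs takes $\Omega(N)$ time per update.

### 2.2 A Hierarchy of Clusters

We use a standard decomposition, similar to that of Frederickson (1993).

**Lemma 1:** In $O(N\log N)$ time one can build a hierarchy of connected node sets, called *clusters*, with root $V$ and depth $L=O(\log N)$. Each non-singleton cluster has at most two edges leaving it, and is partitioned into at most five children.

*Proof.* Let $C$ be a non-singleton with at most two leaving edges. Since degrees are at most three, some edge splits $C$ into parts of size at most $3|C|/4$. At most one part has three leaving edges. If one does, let $z$ be the node where the paths between these edges meet. Split that part into $\{z\}$ and at most three branches, each of which has two leaving edges. Recurse on all the pieces. ∎

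The *boundary* $\partial C$ consists of the nodes of $C$ that have a neighbor outside $C$. The following facts are immediate.

1. $|\partial C|\le2$, and a sensor belongs to the boundary of its own singleton only.
2. $X_C$ and $X_{V\setminus C}$ are independent given $X_{\partial C}$.
3. If $D\subseteq C$, then $\partial C\cap D\subseteq\partial D$.
4. Each edge lies inside at most $L$ clusters, so $\sum_CT_C\le LT$.

### 2.3 Refresh Operation

We store a message on each directed edge and a belief at each node, initialized by one propagation. A belief is recomputed whenever its node is observed or receives a new message. Query-Node is a table lookup.

The operation Refresh$(C)$ recomputes the messages on all edges inside $C$. It uses the current evidence in $C$ and the stored messages entering $C$, and takes $O(T_C)$ time.

**Lemma 2:** The stored belief at $v$ is always $\Pr(X_v\mid X_R)$ for some set $R$ of observed sensors. The set $R$ depends only on which sensors were observed and which clusters were refreshed, and when. If $v\in C$ and $C$ is refreshed at step $\tau$, then $R\supseteq S_\tau\cap C$ from then on.

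*Proof.* Label every initial message with $\emptyset$. When a message or belief is recomputed at $u$, label it with the union of the labels of its inputs, adding $u$ if $u$ has been observed. By induction, each stored vector is exact for the evidence in its label, and labels never shrink. After Refresh$(C)$, the label of each belief in $C$ contains all the evidence in $C$. ∎

## 3. Updates in a Fixed Order

In this section the sequence $y_1,y_2,\dots$ is fixed in advance, though the algorithm learns it one step at a time. For a cluster $D\ni y_t$, define
$$\Delta_D(t)=I\big(Y_t;\,X_{\partial D}\mid X_{S_{t-1}\cap D}\big),$$
and put $\Delta_D(t)=0$ if $y_t\notin D$. The chain rule gives a budget that does not depend on the size of $D$:
$$\sum_t\Delta_D(t)\le H(X_{\partial D})\le2\ln K.\tag{1}$$
We shall toss a coin with bias exactly $\Delta_D(t)$, usually without examining most of $D$.

### 3.1 Tokens

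Fix a step $t$, and write $y=y_t$, $Y=Y_t$ and $S=S_{t-1}$. For a set $U$ of nodes, let $p_U$ be the conditional distribution of $Y$ given $X_U$. We regard it as a function of the assignment to $U$.

Let $D\ni y$, $G=S\cap D$ and $A=G\cup\partial D$. A *token at $D$* is a random object which equals each assignment $x$ to $A$ with probability
$$\Pr(X_A=x)\,\mathrm{KL}\big(p_A(x)\,\|\,p_G(x)\big),\tag{2}$$
and is otherwise *dead*. The numbers (2) sum to $\Delta_D(t)\le\ln2$, so this is the probability that the token is alive. A token holds simulated values for the earlier sensors. It never uses their actual values.

A token at $\{y\}$ takes constant time to generate: it equals $x\in\{0,1\}$ with probability $-\Pr(Y=x)\ln\Pr(Y=x)$.

### 3.2 Lift Operation

Lift converts a token at $D$ into a token at the parent $C$ of $D$. A dead token stays dead and costs nothing.

List $\partial C\cup\partial D$ as $z_1,\dots,z_h$, where $h\le4$ and $\partial C=\{z_1,\dots,z_g\}$. Put
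$$U_j=(S\cap C)\cup\{z_1,\dots,z_j\},\qquad p_j=p_{U_j},\qquad I_j=\mathbb E\big[\mathrm{KL}(p_j\|p_{j-1})\mid X_{U_{j-1}}\big].$$
Since $p_{j-1}$ is the conditional mean of $p_j$, every distribution $q$ determined by $X_{U_{j-1}}$ satisfies
$$\mathbb E\big[\mathrm{KL}(p_j\|q)\mid X_{U_{j-1}}\big]=I_j+\mathrm{KL}(p_{j-1}\|q).\tag{3}$$
The procedure in Figure 1 uses (3) first to take the token's weight apart, and then to reassemble it around the new reference distribution $p_0$.

> *FUNCTION* Lift$(x,D,C)$
>
> 1. Extend $x$ from $A$ to $U_h$ by sampling from the network, conditional on $X_A=x$.
> 2. For $j=h,h-1,\dots,1$: erase the value of $z_j$, and stop at $j$ with probability $I_j/\big(I_j+\mathrm{KL}(p_{j-1}\|p_G)\big)$.
> 3. If step 2 never stopped, or stopped at some $j>g$, return *dead*.
> 4. For $i=j,\dots,g$: draw a value $x_{z_i}$ with probability proportional to $\Pr(x_{z_i}\mid x_{U_{i-1}})\,\mathrm{KL}(p_i\|p_0)$.
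> 5. Return the resulting assignment to $U_g$.

Figure 1: Moving a token to the parent cluster.

**Lemma 3:** Applied to a token at $D$, Lift produces a token at $C$. It takes $O(T_C)$ time on a live token.

*Proof.* We follow the probability of each assignment through the procedure. By fact 3, $U_h\setminus A$ lies outside $D$, so $p_h=p_A$ by fact 2. After step 1, an assignment $x$ to $U_h$ therefore has probability $\Pr(x)\,\mathrm{KL}(p_h\|p_G)$.

Suppose iteration $j$ of step 2 is reached with each assignment $x$ to $U_j$ having probability $\Pr(x)\,\mathrm{KL}(p_j\|p_G)$. We can apply (3) with $q=p_G$, because $G\subseteq U_0$. After the erasure, an assignment $x$ to $U_{j-1}$ has probability
$$\Pr(x)\big(I_j+\mathrm{KL}(p_{j-1}\|p_G)\big).$$
The part $\Pr(x)I_j$ stops. The rest continues, and has the form required for iteration $j-1$.

We claim that iteration $i$ of step 4 produces each assignment $x$ to $U_i$ with total probability $\Pr(x)\,\mathrm{KL}(p_i\|p_0)$. An assignment $x$ to $U_{i-1}$ can enter that iteration in two ways. It stops at $i$ in step 2 with probability $\Pr(x)I_i$. By induction, it comes from iteration $i-1$ with probability $\Pr(x)\,\mathrm{KL}(p_{i-1}\|p_0)$, which is zero when $i=1$. By (3) with $q=p_0$, the sum is $\Pr(x)$ times the normalizing constant of step 4. This proves the claim. The case $i=g$ is (2) for $C$. The calculation also shows that a zero denominator is met with probability zero.

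Each iteration needs only the joint distribution of $Y$ and one node $z_j$, given the current assignment. Two passes over $C$ supply it, one for each value of $Y$. Step 1 and the computation of $p_G$ take one pass each. ∎

### 3.3 Updates

Let $J=\lceil4L/\varepsilon\rceil$. The update procedure is shown in Figure 2.

> *FUNCTION* Update-Node$(y,\text{value})$
>
> Record the value. Then do the following $J$ times independently.
>
> 1. Generate a token at $D=\{y\}$.
> 2. While the token is alive, let $C$ be the parent of $D$ and call Refresh$(C)$. If $C=V$, stop. Otherwise lift the token to $C$ and set $D=C$.

Figure 2: The update procedure for a fixed order.

**Theorem 4:** Let $0<\varepsilon<1$. For every causal tree and every fixed order of observation, the algorithm takes total expected time $O(T\log K\log^2N/\varepsilon)$, including preprocessing. For every step $t$ and node $v$, the stored belief $\widehat{Bel}_t(v)$ is the exact posterior given a subset of the evidence, chosen independently of the values, and
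$$\mathbb E\,\mathrm{KL}\big(Bel_t(v)\,\|\,\widehat{Bel}_t(v)\big)\le\varepsilon.$$

*Proof.* By Lemma 3 and (1), the expected number of tokens that are ever alive at a cluster $D$ is at most $2J\ln K$. Each causes $O(T_C)$ work at the parent $C$. A cluster has at most five children, so by fact 4 the expected total is $O(JLT\log K)$. This also covers preprocessing and the creation of tokens.

For the error, we may assume $v\notin S_t$, since otherwise the belief is exact. Let $D_1,D_2,\dots$ be the siblings of the clusters that contain $v$. There are at most $4L$ of them, and they partition $V\setminus\{v\}$. Split $S_t\cap D_i$ into two sets. The set $O_i$ holds the sensors observed up to and including the last step at which a token was alive at $D_i$, and is empty if there was no such step. The set $W_i$ holds the rest. Let $O=\bigcup O_i$ and $W=\bigcup W_i$. The parent of each $D_i$ contains $v$, so the set $R$ of Lemma 2 contains $O$.

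Condition on the algorithm's coins. This fixes all these sets and leaves the distribution of $X$ unchanged. The expected divergence is then
$$H(X_v\mid X_R)-H(X_v\mid X_{S_t})\le I(X_v;X_W\mid X_O)=\sum_iI(X_v;X_{W_i}\mid X_{O_i},Z_i),$$
where $Z_i$ consists of the variables in $O\setminus O_i$ and in $W_1,\dots,W_{i-1}$. Both $X_v$ and $Z_i$ lie outside $D_i$. By fact 2 and data processing, the $i$th term is at most
$$I(X_v,Z_i;X_{W_i}\mid X_{O_i})\le I(X_{\partial D_i};X_{W_i}\mid X_{O_i})=\sum_{s:\,y_s\in W_i}\Delta_{D_i}(s).$$

Now average over the coins. Put $a_s=\sum_{s'=s}^t\Delta_{D_i}(s')$. The sensor $y_s$ belongs to $W_i$ only if no token is alive at $D_i$ during steps $s,\dots,t$. The tokens are independent, so this has probability at most $e^{-Ja_s}$. The expectation of the $i$th term is therefore at most
$$\sum_{s\le t}(a_s-a_{s+1})e^{-Ja_s}\le\int_0^\infty e^{-Ja}\,da=\frac1J.$$
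Summing over $i$ gives at most $4L/J\le\varepsilon$. ∎

## 4. Adaptive Updates

Now let an observer choose $y_t$ from the entire *history*: the earlier values, the algorithm's earlier coins, and coins of the observer's own. These choices depend on $X$ only through observed values, so the posterior given the history is still $Bel_t$. Tokens no longer apply, because the choice of sensor may itself carry information. We instead measure the influence of each observation using the stored messages.

We shall use Ville's inequality: a nonnegative supermartingale with initial mean $a$ ever reaches $b$ with probability at most $a/b$.

### 4.1 Smoothing

Fix $\varepsilon,\delta\in(0,1/2)$, and put
$$\zeta=\frac{\varepsilon\delta}{8N},\qquad \ell=8\ln\frac K\zeta,\qquad \eta=\frac{\varepsilon}{96L\ell}.$$
The algorithm works with a smoothed network. In it, each node independently, with probability $\zeta$, is *reset* to a uniform value instead of following its table. This adds a rank-one term to each matrix, and changes $c_e$ by a constant factor.

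Every table entry now lies in $[\zeta/K,1]$, and each variable occurs in at most three tables. Given all other variables, each value of a variable therefore has probability at least $(\zeta/K)^4$. Consequently,
$$\text{every assignment to at most two unobserved nodes has posterior probability}\ \ge e^{-\ell}.\tag{4}$$

It suffices to achieve error $\varepsilon/2$ with failure probability $\delta/4$ when $X$ is drawn from the smoothed network. To see this, note that the posterior probability of some reset is a martingale with mean at most $N\zeta$. It stays below $\varepsilon/2$ except with probability $\delta/4$. While it does, the smoothed and original posteriors are within total variation distance $\varepsilon/2$. Finally, the original distribution is the smoothed one conditioned on having no resets, an event of probability at least $1/2$. Returning to it at most doubles failure probabilities and expected times.

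From here until Theorem 9, probabilities refer to the smoothed network.

### 4.2 Measuring Influence

Consider one step, with sensor $y$ and value $Y$. Let $\mu$ be the posterior just before $Y$ is seen. Let $q$ be the distribution of $Y$ under $\mu$, and let $\kappa=\min(q(0),q(1))$. After $y$ is chosen, the algorithm draws $\rho$ uniformly from $(0,1)$. For $s\ge0$ define
$$\phi(s)=\frac{s^2}{\kappa+s},\qquad r(s)=\max\left\{\frac{\phi(s)}{\rho\eta^2},\ \frac{s}{\eta\,q(Y)}\right\}.$$
Both functions are increasing, and $\phi$ is convex.

For a non-singleton cluster $D\ne V$ containing $y$, let $p$ be the distribution of $Y$ under $\mu$ given $X_{\partial D}$. The *influence* of the observation on $D$ is
$$s_D=\max_{b\in\partial D}\ \max_x\ \mathbb E_\mu\big[\,|p(1)-q(1)|\ \big|\ X_b=x\big].$$
A node $w\notin D$ is separated from $y$ by a single $b\in\partial D$. Hence, for every unobserved $w\notin D$ and every value $x$,
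$$|\mu(Y=1\mid X_w=x)-q(1)|\le s_D.\tag{5}$$

Placing the absolute value inside the expectation makes $s_D$ stable under errors in the messages. To measure these errors, define for positive vectors
$$d(m,m')=\max_{x,x'}\ \ln\frac{m(x)\,m'(x')}{m(x')\,m'(x)}.$$
This is Hilbert's projective metric, which Ihler, Fisher, and Willsky (2005) used for the same purpose. It is subadditive over componentwise products, and it does not increase when a positive matrix is applied to both vectors. Let $\mathrm{err}_t(D)$ be the sum, over the edges entering $D$, of the distance between the stored and exact messages after step $t$.

**Lemma 5:** Suppose $\mathrm{err}_{t-1}(D)\le\ln2$. At step $t$, in time $O(\ell T_D)$, one can compute $\tilde r_D$ such that
$$r(s_D)\le\tilde r_D\le2^{14}\,r(s_D),$$
except for a sampling failure of probability at most $2Ke^{-\ell}$.

*Proof.* Let $\hat\mu$ be the distribution on $X_D$ given by the earlier evidence in $D$ and the stored entering messages. Define $\hat q$, $\hat s_D$ and $\hat r$ from $\hat\mu$. The ratio $\hat\mu/\mu$ is a function of $X_{\partial D}$ whose maximum is at most twice its minimum. Thus $p$ is the same under both distributions. Their probabilities agree within a factor of 2, also after conditioning on $X_b=x$. It follows that $|\hat q(1)-q(1)|\le2s_D$, and so $\hat s_D\le2s_D+2s_D$. By symmetry, $s_D\le4\hat s_D$.

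One pass gives $\hat q$ and the marginals $\hat\mu(X_b)$. For $b\in\partial D$, let $a$ be the other boundary node, or $a=b$ if there is none. To find $\hat s_D$ we need the column sums $\sum_\alpha|B(\alpha,x)|$ of the matrix
$$B(\alpha,x)=\mathbb E_{\hat\mu}\big[(Y-\hat q(1))\,\mathbf 1\{X_a=\alpha,\ X_b=x\}\big],$$
each divided by $\hat\mu(X_b=x)$.

We estimate these with the sketch of Indyk (2006). Let $\gamma$ have independent standard Cauchy entries. One pass with signed weights computes $\sum_\alpha\gamma(\alpha)B(\alpha,x)$ for all $x$. Each result is distributed as a standard Cauchy variable times the desired column sum. The absolute value of a standard Cauchy variable exceeds 2 with probability less than $0.3$, and is below $1/2$ with the same probability. By a Chernoff bound, the median absolute value over $O(\ell)$ repetitions is correct within a factor of 2, except with probability $e^{-\ell}$.

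If all of the at most $2K$ medians succeed, we obtain $\tilde s\in[s_D/8,\,8s_D]$. Then $\hat r(\tilde s)$ is within a factor of $128$ of $r(s_D)$. Take $\tilde r_D=128\,\hat r(\tilde s)$. ∎

> *FUNCTION* Adaptive-Update$(y,\text{value})$
>
> 1. Draw $\rho$, and let $D$ be the parent of $\{y\}$.
> 2. While $D\ne V$ and $\tilde r_D\ge1$, replace $D$ by its parent.
> 3. Record the value and call Refresh$(D)$.

Figure 3: The update procedure for an adaptive observer.

### 4.3 Accuracy

Consider a directed edge $e=(u\to w)$ with $w$ unobserved, and a step whose sensor lies on $u$'s side of $e$. Up to normalization, the step multiplies entry $x$ of the exact message on $e$ by
$$1+Z=\mu(Y\mid X_w=x)/q(Y).$$
Put $s=|\mu(Y=1\mid X_w=x)-q(1)|$. Then $\mathbb E Z=0$ and $|Z|=s/q(Y)$. Call the step *quiet for $(e,x)$* if $r(s)<1$. Steps on the other side of $e$ leave the message unchanged. We count them as quiet, with $Z=0$.

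The next lemma says that a run of quiet steps, however long, moves the message very little.

**Lemma 6:** Except with probability $4N^2Ke^{-\ell}$, the following holds for all $e=(u\to w)$ and $\tau\le t$. If $w\notin S_t$ and steps $\tau+1,\dots,t$ are quiet for $(e,x)$ for every $x$, then the exact messages on $e$ after steps $\tau$ and $t$ are at distance at most $16\eta\ell$.

*Proof.* Let $\theta=\pm1/(8\eta)$. We claim that, given the history and the chosen sensor,
$$\mathbb E\big[\mathbf 1\{\text{quiet}\}(1+Z)^\theta\big]\le1.\tag{6}$$
A step is quiet exactly when $\rho>\phi(s)/\eta^2$ and $|Z|<\eta$. The first event is independent of $Y$ and has probability at most $\exp(-\phi(s)/\eta^2)$. It therefore suffices to show that
$$\mathbb E\big[\mathbf 1\{|Z|<\eta\}(1+Z)^\theta\big]\le1+\phi(s)/\eta^2.\tag{7}$$
Since $\eta\le1/8$, Taylor's theorem gives $(1+Z)^\theta\le1+\theta Z+2\theta^2Z^2$ for $|Z|<\eta$.

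Case 1: $s<\eta\kappa$. Both outcomes have $|Z|<\eta$, and $\mathbb EZ^2=s^2/(q(0)q(1))\le4\phi(s)$. The left side of (7) is at most $1+8\theta^2\phi(s)$, which suffices.

Case 2: $s\ge\eta\kappa$. Then $\phi(s)\ge\eta s/2$. The outcome of probability $\kappa$ has $|Z|\ge\eta$ and contributes nothing. The other outcome has $|Z|\le2s$, so its contribution is at most
$$1+2|\theta Z|\le1+s/(2\eta)\le1+\phi(s)/\eta^2.$$

This proves (6). Fix $e$, $x$, $\tau$ and the sign of $\theta$. The product of the factors in (6) from step $\tau+1$ onward, stopped if $w$ is observed, is a nonnegative supermartingale. It stays below $e^\ell$ except with probability $e^{-\ell}$. Take a union bound over the at most $4N^2K$ choices. Outside the exceptional event, every quiet run has $|\sum\ln(1+Z)|\le8\eta\ell$ for every $x$. This bounds the distance by $16\eta\ell$. ∎

Call an execution *good* if the conclusion of Lemma 6 holds and no sampling failure occurs. There are at most $N^2$ estimates. An execution is therefore good except with probability $6N^2Ke^{-\ell}\le\delta/(4N)$.

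**Lemma 7:** In a good execution, every cluster $E$ other than the singleton of an observed sensor satisfies, for all $t$,
$$\mathrm{err}_t(E)\le48\eta\ell\cdot\mathrm{depth}(E)\le\varepsilon/2.$$

*Proof.* We use induction on $t$, and for fixed $t$ on the depth. The root has no entering edges. Since $\varepsilon/2<\ln2$, the induction hypothesis and Lemma 5 show that all estimates through step $t$ are valid.

Let $C$ be the parent of $E$. Let $\tau\le t$ be the last step at which $C$ or an ancestor of $C$ was refreshed, counting initialization as step 0. Only these refreshes change the stored messages entering $E$.

Just after step $\tau$, those messages are obtained from the stored messages entering $C$ by the exact propagation rules. Each edge entering $C$ feeds into, or equals, exactly one edge entering $E$. The two properties of $d$ give $\mathrm{err}_\tau(E)\le\mathrm{err}_\tau(C)$.

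Let $e=(u\to w)$ enter $E$. Consider a step in $(\tau,t]$ whose sensor is on $u$'s side, and let $D$ be the cluster refreshed at that step. If $D$ contained $w$, it would contain both ends of $e$. It would then be $C$ or an ancestor of $C$, contrary to the choice of $\tau$. So $w\notin D$, and $r(s_D)\le\tilde r_D<1$. By (5), the step is quiet for $(e,x)$ for every $x$.

By Lemma 6, the exact message on $e$ has moved by at most $16\eta\ell$ since step $\tau$. At most three edges enter $E$, so $\mathrm{err}_t(E)\le\mathrm{err}_\tau(C)+48\eta\ell$. ∎

Taking $E=\{v\}$ shows that every stored belief is within a factor $e^{\varepsilon/2}$ of the posterior in each entry. It is therefore within total variation distance $\varepsilon/2$.

### 4.4 Running Time

The following budget replaces (1).

**Lemma 8:** For every non-singleton cluster $D\ne V$,
$$\mathbb E\sum_{t:\,y_t\in D}\phi(s_D)=O(K\ell^2).$$

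*Proof.* Let $s=|p(1)-q(1)|$, and let $z$ be an outcome with $q(z)=\kappa$. Both $p(z)$ and $q(z)$ are at most $\kappa+s$. Since divergence dominates squared Hellinger distance,
$$\mathrm{KL}(p\|q)\ge\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2\ge\phi(s)/4.$$
For $y_t\in D$ put $f_t(b,x)=\min\{1,\ \mathbb E_\mu[\mathrm{KL}(p\|q)\mid X_b=x]\}$, and otherwise put $f_t(b,x)=0$. As $\phi$ is convex and at most 1 on $[0,1]$, we have $\phi(s_D)\le4\sum_{b,x}f_t(b,x)$. There are at most $2K$ pairs $(b,x)$. It remains to fix one pair and show that $\mathbb E\sum_tf_t=O(\ell^2)$.

Let $Q$ be the law of the whole process conditional on $X_b=x$. Let $\Lambda_t$ be the logarithm of the posterior probability, after step $t$, of the true value of $X_{\partial D}$. By (4), $\Lambda_t\in[-\ell,0]$. Given the history, the chosen sensor and $X_{\partial D}$, its expected increment is the divergence of $\mu(Y\mid X_{\partial D})$ from $q$. Under $Q$, given only the history and the sensor, the expected increment is therefore at least $f_t$.

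It follows that, from any stopping time, the expected remaining sum of the $f_t$ under $Q$ is at most $\ell$. That sum exceeds $2\ell$ with conditional probability at most $1/2$. Since $f_t\le1$, applying this $j$ times gives
$$Q\Big(\sum_tf_t>j(2\ell+1)\Big)\le2^{-j}.$$
By Bayes' rule and (4), every event $F$ determined by the history has $Q(F)\ge e^{-\ell}\Pr(F)$. The same tail event thus has unconditional probability at most $\min(1,e^\ell2^{-j})$. Summing over $j$ gives $\mathbb E\sum_tf_t=O(\ell^2)$. ∎

In a good execution, the loop in Figure 3 moves past $D$ only if $r(s_D)\ge c$, where $c=2^{-14}$. This can happen in two ways. The first is $\rho\le\phi(s_D)/(c\eta^2)$. The second is an outcome $z$ with $s_D\ge c\eta\,q(z)$. Such an outcome satisfies $\phi(s_D)\ge(c\eta)^2q(z)/2$, which bounds its probability $q(z)$. Given the history and the sensor, both ways therefore have probability $O(\phi(s_D)/\eta^2)$.

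By Lemma 8, the expected number of steps with $r(s_D)\ge c$ is $O(K\ell^2/\eta^2)$. Each causes $O(\ell T_C)$ work at the parent $C$. In addition, each cluster is the starting point of at most five updates. By fact 4, good executions contribute $O(K\ell^3LT/\eta^2)$ to the expected time. Every execution takes $O(N\ell LT)$ time, so the others contribute $O(\ell LT)$. Since $L=O(\ell)$, Section 4.1 now gives the following result for the original network.

**Theorem 9:** Let $\varepsilon,\delta\in(0,1/2)$. For every causal tree and every adaptive observer, with probability at least $1-\delta$, every stored belief is within total variation distance $\varepsilon$ of the exact posterior after every step. The total expected time is
$$O\big(KT\varepsilon^{-2}\log^8(NK/\varepsilon\delta)\big).$$

## 5. A Lower Bound for Message Passing

A *local protocol* has one processor at each node. The processors know the network and the step number, and they share random bits. Each sensor learns only its own value. A processor may send messages of any length to its neighbors, but only in reaction to its own observation or to a message. Each exchange ends before the next observation.

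Both of our algorithms are local protocols. All their work after initialization consists of passes over clusters that contain the newly observed sensor. By fact 4, each edge carries an expected $O(\log K\log^2N/\varepsilon)$ messages in the first algorithm and $O(K\ell^8/\varepsilon^2)$ in the second. The gap between $\log K$ and $K$ is necessary.

**Theorem 10:** For every power of two $K\ge128$, there are a causal tree and a fixed order of observation with the following property. Any local protocol that, with probability at least $0.99$, keeps the root's belief within total variation distance $1/4$ at all times sends $\Omega(NK/\log K)$ messages in expectation.

*Proof.* Let the root variable $\Theta$ be uniform on $\{1,\dots,K\}$. Copy it along a chain with $n=2\log_2K$ *sites*. The first site is the root, and consecutive sites are joined by paths of $K$ edges. Below site $i$ hangs a binary tree of copies, ending in sensors $Y_{i,1},\dots,Y_{i,K}$. The sensor $Y_{i,j}$ is 1 if $\Theta=j$, and is a fair coin otherwise. Thus $N=O(K\log K)$. Round $j$ observes $Y_{1,j},\dots,Y_{n,j}$.

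Say that the root *announces* in round $j$ if, at the end of that round, its belief in $j$ exceeds $1/2$. With probability at least $1-1/K$, no round other than $\Theta$ consists entirely of ones. In that case, the posterior of $j$ after round $j$ is zero for $j\ne\Theta$, and at least $K^2/(K^2+K)$ for $j=\Theta$. Except with probability $0.02$, the root therefore announces in round $\Theta$ and in no other round.

Let $P_0$ be the law under which all sensors are fair coins. Let $G_j$ be the event that the coins and the earlier rounds are such that $n$ ones in round $j$ would cause an announcement. Given $\Theta=j$, the earlier rounds have law $P_0$. Hence $\sum_{j\le K/2}P_0(G_j)\ge0.48K$. Given $\Theta>K/2$, the first $K/2$ rounds have law $P_0$. Hence each of these rounds has an announcement with $P_0$-probability at most $0.04$.

Fix $a\le K$. Call a message a *crossing* if it uses the $a$th edge of one of the paths between sites. These edges divide the tree into one region per site. Fix coins and earlier rounds in $G_j$, and consider the effect of $n$ ones in round $j$.

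Case 1: They cause a crossing. Suppose the first comes from region $i$. Then any values with $Y_{i,j}=1$ cause a crossing, because region $i$ behaves in the same way unless there has already been one.

Case 2: They cause no crossing. Then any values with $Y_{1,j}=1$ cause a crossing or an announcement, because without a crossing the root's region behaves in the same way.

In either case a crossing or an announcement has conditional $P_0$-probability at least $1/2$. So round $j\le K/2$ has a crossing with $P_0$-probability at least $P_0(G_j)/2-0.04$. Counting only the case $\Theta>K/2$, the expected number of crossings is at least $\frac12(0.24K-0.02K)=0.11K$. The $K$ choices of $a$ use disjoint sets of edges. The expected number of messages is thus at least $0.11K^2=\Omega(NK/\log K)$. ∎

## 6. Join Trees and Polytrees

Consider any Bayesian network on $n$ variables with at most $k$ values each. Suppose we are given a join tree with at most $n$ cliques, each of size at most $w+1$, where $w\ge1$ (Lauritzen & Spiegelhalter, 1988). As in Delcher et al. (1996), directing this tree gives a causal tree with $K=k^{w+1}$. One propagation supplies its tables.

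The matrix between two cliques factors through their separator. To apply it or its transpose, we multiply by one table, sum onto the separator, and copy back to a clique, in the appropriate order. With precomputed indices, this gives $c_e=O(K)$. We attach each original variable below a clique that contains it, and attach its bits below that as sensors. After copying nodes to bound the degree, $T=O(nK)$ and $N=O(n\log k)$.

Our algorithms use the matrices only through products with vectors, so they retain this saving in full.

**Corollary 11:** In such a network, all marginals can be maintained through the observation of any number of variables in total expected time

- $\tilde O(nk^{w+1}/\varepsilon)$ for a fixed order, with the guarantee of Theorem 4;
- $\tilde O(nk^{2w+2}/\varepsilon^2)$ for an adaptive observer, with the guarantee of Theorem 9.

Here $\tilde O$ hides factors polynomial in $w$ and $\log(nk/\varepsilon\delta)$.

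A polytree with at most $p$ parents per node has a join tree with $w=p$. Over $n$ observations in a fixed order, the amortized update time is $\tilde O(k^{p+1}/\varepsilon)$. This is essentially the size of one conditional probability table. Tree contraction takes $O(k^{p+3}\log n)$ per update.

## 7. Application: Standing Alarms

Suppose each component of a plant has a failure variable, and the operator wants a current list of the components whose failure probability exceeds $\beta$. With point queries alone, the list costs one query per component after every reading.

Our algorithms store the beliefs, so we can revise the list whenever one is rewritten, at constant extra cost. By Theorem 9, with probability $1-\delta$ the list always contains every component whose posterior exceeds $\beta+\varepsilon$, and none whose posterior is below $\beta-\varepsilon$. This remains true if the operator uses the list to choose the next test. For bounded treewidth and domain size, and fixed $\varepsilon$ and $\delta$, a run of $n$ readings takes expected time $n\,\mathrm{polylog}\,n$.

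## 8. Summary

When evidence comes from the network itself, in an order that does not depend on its values, keeping every belief approximately current costs little more than computing the beliefs once. A cluster can convey only $O(\log K)$ information to the rest of the tree, and the Lift operation samples the moments at which it does so. Accuracy at all times, against an adaptive observer, costs a further factor of about $K$, and no local protocol can avoid this.

Two questions remain open. Our lower bound counts whole messages, so it does not exclude a faster adaptive algorithm that updates single entries of messages. It would also be useful to know whether an algorithm that does not store every belief can support retractions at comparable cost.
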